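# Unmixing Noisy Data without Incoherence: Linear Convergence of GoDec by Randomized Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** GoDec splits a matrix into a low-rank part, a sparse part and dense noise by alternating two hard thresholdings. Its known linear convergence guarantees are local, and assume regularity at an unknown limit. We remove these assumptions in two steps. 1) With an arbitrarily small ridge on the sparse part, GoDec converges linearly from every starting point, for almost every data matrix. 2) For an arbitrary matrix plus random noise, a randomized continuation of polynomial length brings GoDec, with high probability, into the basin of a strict local minimizer. GoDec then converges at an explicit linear rate. Incoherence, transversality and small noise are not required. Without the ridge, the second result holds unless the low-rank and sparse tangent spaces at the computed pair nearly intersect. We also show that unregularized GoDec diverges on an open set of inputs.

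## I. Introduction

Many data matrices are mixtures $X=L+S+G$ of a low-rank matrix, a sparse matrix and dense noise. Zhou and Tao [1] unmix them by GoDec, which minimizes the residual alternately under a rank constraint and a cardinality constraint. Their main convergence result [1, Theorems 1–4] asserts that GoDec converges linearly to a local optimum unless the noise dominates. It rests on the theory of alternating projections on manifolds [2]. Three difficulties remain.

Firstly, that theory needs a starting point near a transversal intersection. An intersection point is an exact decomposition $X=L+S$, and transversality needs at least as many parameters as $X$ has entries. Both fail when a compressive model is fitted to noisy data. Generic transversality results [3] also concern intersection points.

Secondly, later results for a nonzero residual assume regularity or give no linear rate. The closest is due to Lyu et al. [4], who treat an $\ell_0$-penalized, box-constrained variant. They prove local linear convergence assuming a singular value gap, a thresholding gap and a contraction condition at an accumulation point. Kurdyka–Łojasiewicz theory [5] gives convergence of proximal variants, at a rate that depends on an unknown exponent. Perturbed gradient descent [6] needs a smooth objective, and finds only approximate second-order stationary points, in time polynomial in the inverse accuracy.

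Thirdly, global guarantees for robust PCA [7]–[10] assume an incoherent low-rank part and well-spread outliers. They recover the generating components, which is more than local optimality, but they do not apply to general data.

### A. Main Contributions

We allow the ridge $\frac\eta2\|S\|_F^2$ studied by Bertsimas, Cory-Wright and Johnson [11]. The case $\eta=0$ is the problem of [1].

Theorem 1 shows that, for every $\eta>0$ and almost every $X$, every GoDec sequence converges linearly.

Theorem 2 is the main result. Let the $m\times n$ matrix $X$ be any fixed matrix plus noise of level $\sigma$, scaled so that $\mathbb E\|X\|_F^2\le1$. We first run $\mathrm{poly}(mn/(\beta\sigma\eta))$ iterations on slightly perturbed data. With probability at least $1-7\beta$, GoDec on $X$ itself then converges to a strict local minimizer at rate
$$1-c\,\frac{\beta^3\sigma^2\eta^2}{mn},$$
where $c>0$ is absolute. Thus the two gaps and the contraction are proved rather than assumed. The guarantee improves as the relative noise grows. For $\eta=0$, a computable angle takes the place of $\eta$.

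Proposition 1 shows that Theorem 1 fails without the ridge, and also fails for some exceptional $X$.

The noise model is that of smoothed analysis [12]. Noise is known to separate a global optimum from its competitors [13], and generic perturbations are known to make critical points nondegenerate [14]. Theorem 1 follows the latter idea. Our curvature argument adapts the localization and coupling technique of [6]. The new ingredient is a random walk that ends at the data. It yields quantitative nondegeneracy at the point the algorithm actually reaches, without a union bound over critical points.

We do not claim global optimality or recovery of the generating components. The polynomial bounding the continuation has a large degree, which we have not optimized.

Section II defines GoDec and Section III gives the continuation. The theorems and proofs are in Appendices I–III.

## II. GO Decomposition with an Optional Ridge

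Fix $1\le r<\min(m,n)$, $1\le k<N:=mn$ and $\eta\in[0,1]$. The norm $\|\cdot\|$ of a matrix is the Frobenius norm, and linear maps carry the induced norm. The problem is
$$\min\ F_X(L,S)=\tfrac12\|X-L-S\|^2+\tfrac\eta2\|S\|^2\quad\text{s.t.}\quad \operatorname{rank}(L)\le r,\ \operatorname{card}(S)\le k.\tag{1}$$

Let $\mathcal T$ keep the $r$ largest singular values, and let $\mathcal H$ keep the $k$ entries of largest magnitude. Ties are broken by any measurable rule. Exact minimization in each block gives the GoDec iteration
$$L_{t+1}=\mathcal T(X-S_t),\qquad S_{t+1}=\frac{\mathcal H(X-L_{t+1})}{1+\eta}.\tag{2}$$
Neither update increases $F_X$. We count iterations in exact arithmetic.

## III. Randomized Continuation Strategy

### A. Noise Model

We assume that the model is compressive:
$$k+r(m+n)\le0.9\,N.\tag{3}$$
This allows the rank and the cardinality to be constant fractions of their maximal values.

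Let $X=X_0+G$, where $X_0$ is an arbitrary fixed matrix, and scale so that $\mathbb E\|X\|^2\le1$. We say that $G$ has *level* $\sigma\in(0,1]$ if its entries are independent with densities at most $1/\sigma$, and
$$d_{\rm TV}(G,G+W)\le\|W\|/\sigma\quad\text{for every fixed }W.\tag{4}$$
Independent $\mathcal N(0,\sigma^2)$ entries qualify. So do independent entries with any unimodal densities bounded by $1/(\sigma\sqrt N)$.

### B. GoDec along a Random Walk

Given $\beta,\kappa\in(0,1]$, put
$$
\begin{gathered}
K=\frac{32N}{\beta^3\sigma^2},\quad J=\Big\lceil\frac{256K}{\kappa^2}\Big\rceil,\quad B=\frac8{\beta\kappa},\quad \omega=\frac\sigma4\Big(\frac{\beta\sigma}{40B}\Big)^{10},\quad \Delta=\frac{\omega}{8KN},\\
\gamma=\frac{\Delta}{2\sqrt N},\quad A=\frac{1000KB^2}{\gamma^3},\quad \delta=\frac{\gamma}{100A^2J^3},\quad M=\Big\lfloor\frac{\beta^2\sigma^2}{2\delta^2}\Big\rfloor .
\end{gathered}\tag{5}
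$$
These numbers and their inverses are bounded by a fixed polynomial in $N/(\beta\sigma\kappa)$.

A *matrix unit* has one entry equal to $1$ and all others zero. A *random step* is a matrix $\pm ae$, with a uniform sign and a uniform matrix unit $e$. Independently, $a=\Delta$ with probability $\delta^2/\Delta^2$, and $a=\delta$ otherwise.

**Algorithm 1: GoDec by Randomized Continuation**

1. Draw $\tau$ uniformly from $\{0,\dots,M-1\}$, and draw independent random steps $E_0,\dots,E_{M-1}$.
2. Set $Y_0=X-\sum_{i<\tau}E_i$. Initialize $(L,S)$ to $(0,0)$, or to any feasible pair computed from $Y_0$ with no larger value of $F_{Y_0}$. Call its value $F_{\rm init}$.
3. For $i=0,\dots,\tau-1$, perform one *round*:
   - Set $Y_{i+1}=Y_i+E_i$.
   - With probability $1/2$, update $S$ once on the data $Y_{i+1}$.
   - Apply $J$ iterations (2) on the data $Y_{i+1}$.
4. Now $Y_\tau=X$. Set $S_0=S$ and run (2) on $X$.

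Near a tie, a saddle or a flat minimum, a small change of the data lets GoDec lower the objective by an unusually large amount. The random steps barely raise the objective on average. Such states must therefore be rare along the walk.

## References

[1] T. Zhou and D. Tao, "Unmixing incoherent structures of big data by randomized or greedy decomposition," arXiv:1309.0302, 2013.

[2] A. S. Lewis and J. Malick, "Alternating projections on manifolds," *Math. Oper. Res.*, 2008.

[3] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, "Transversality and alternating projections for nonconvex sets," *Found. Comput. Math.*, 2015.

[4] Z.-K. Lyu, X. Liu, Q.-Y. Shu, L. Wang and W. Zhang, "Robust principal component analysis via $\ell_0$ alternating minimization," arXiv:2610.41492, 2026.

[5] H. Attouch, J. Bolte, P. Redont and A. Soubeyran, "Proximal alternating minimization and projection methods for nonconvex problems," *Math. Oper. Res.*, 2010.

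[6] C. Jin, P. Netrapalli, R. Ge, S. M. Kakade and M. I. Jordan, "On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points," *J. ACM*, 2021.

[7] E. J. Candès, X. Li, Y. Ma and J. Wright, "Robust principal component analysis?" *J. ACM*, 2011.

[8] D. Hsu, S. M. Kakade and T. Zhang, "Robust matrix decomposition with sparse corruptions," *IEEE Trans. Inf. Theory*, 2011.

[9] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain, "Non-convex robust PCA," *NIPS*, 2014.

[10] Y. Chen, J. Fan, C. Ma and Y. Yan, "Bridging convex and nonconvex optimization in robust PCA: Noise, outliers, and missing data," *Ann. Statist.*, 2021.

[11] D. Bertsimas, R. Cory-Wright and N. A. G. Johnson, "Sparse plus low rank matrix decomposition: A discrete optimization approach," *J. Mach. Learn. Res.*, 2023.

[12] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms," *J. ACM*, 2004.

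[13] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, 2006.

[14] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM J. Optim.*, 2016.

[15] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

## Appendix I: Analysis of GoDec on Generic Data

We first describe one iteration locally, and then show that the description applies at every limit point for generic data.

Let $(\Pi,j)$ be $(\mathcal T,r)$ or $(\mathcal H,k)$. Write $Z=\sum_iz_iU_i$ with $z_1\ge z_2\ge\dots\ge0$, where the orthonormal $U_i$ are singular dyads or signed matrix units, respectively. Then $\Pi(Z)=\sum_{i\le j}z_iU_i$. We call $z_j-z_{j+1}$ the *$\Pi$-gap* of $Z$.

**Lemma 1.** Let $0<\gamma\le1\le B$ and $\|Z\|\le B$, and suppose that $Z$ has $\mathcal T$-gap at least $\gamma$. Within distance $\gamma/4$ of $Z$, the map $\mathcal T$ is smooth, and its first two derivatives have norm at most $1000B^2/\gamma^3$. The derivative $D=\mathcal T'(Z)$ is symmetric and positive semidefinite. Its range lies in the tangent space of the rank-$r$ manifold at $\mathcal T(Z)$.

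*Proof.* Consider the complex contour at distance $\gamma/2$ from the segment $[z_r,z_1]$. For $\|Z'-Z\|\le\gamma/4$, the matrix $\mathcal T(Z')$ is twice the upper right block of
$$\frac1{2\pi i}\oint\zeta\left(\zeta I-\begin{bmatrix}0&Z'\\Z'^T&0\end{bmatrix}\right)^{-1}d\zeta .$$
The contour has length at most $2\pi B$. On it, $|\zeta|\le2B$ and the resolvent has spectral norm at most $4/\gamma$. Differentiating under the integral gives the bounds.

The map $\mathcal T$ is locally the gradient of the convex function $\max_{\operatorname{rank}(W)\le r}(\langle Z,W\rangle-\frac12\|W\|^2)$, and it takes values in the rank-$r$ manifold. This gives the remaining claims. ∎

Let $\mathcal P_\Omega$ keep the entries in a set $\Omega$ of size $k$. Suppose that $S$ is supported on $\Omega$ and that $X-S$ has a positive $\mathcal T$-gap. Suppose also that $X-\mathcal T(X-S)$ has a positive $\mathcal H$-gap, with its $k$ largest entries on $\Omega$. Near $S$, iteration (2) is then
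$$\Phi_X(S)=\frac{\mathcal P_\Omega(X-\mathcal T(X-S))}{1+\eta}.\tag{6}$$
On matrices supported on $\Omega$, the function $f(S)=\min_{\operatorname{rank}(L)\le r}F_X(L,S)$ satisfies
$$\nabla f(S)=(1+\eta)(S-\Phi_X(S)),\qquad \nabla^2f(S)=(1+\eta)I-\mathcal P_\Omega D\mathcal P_\Omega,\tag{7}$$
where $D=\mathcal T'(X-S)$. Since $F_X$ is quadratic in $S$, an $S$-update within $\Omega$ lowers it by exactly
$$\tfrac{1+\eta}2\|S_{t+1}-S_t\|^2.\tag{8}$$

**Theorem 1 (Linear convergence from every start).** Let $\eta>0$. For every $X$ outside a semialgebraic set of dimension less than $N$, and every $S_0$, the sequence (2) converges linearly. That is, there are $(\bar L,\bar S)$ and $\rho<1$ with $\|L_t-\bar L\|+\|S_t-\bar S\|=O(\rho^t)$.

*Proof.* We use two facts from [15]. Semialgebraic maps do not increase dimension. The critical values of a smooth semialgebraic map into $\mathbb R^N$ form a set of dimension less than $N$.

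Call $(L,S)$ a *fixed pair* if each block is optimal given the other. Put $R=X-L-S$. Then $L$ is a best rank-$r$ approximation of $L+R$. Also $S=\mathcal P_\Omega R/\eta$, where $\Omega$ holds $k$ largest entries of $X-L$. Hence
$$X=L+R+\mathcal P_\Omega R/\eta.\tag{9}$$

If $\operatorname{rank}(L)<r$, then $R=0$, and such pairs $(L,R)$ form a set of dimension less than $N$. Otherwise $(L,R)$ lies in the normal bundle of the rank-$r$ manifold, which has dimension $N$.

A zero $\mathcal T$-gap of $L+R$ forces the spectral norm of $R$ to equal the $r$th singular value of $L$. This is a hypersurface in each fibre.

A zero $\mathcal H$-gap of $X-L$ forces $(1+1/\eta)^2R_a^2=R_b^2$ for some positions $a\in\Omega$ and $b\notin\Omega$. The closure of the bundle is parametrized by
$$L=U\operatorname{diag}(C_1,0)V^T,\qquad R=U\operatorname{diag}(0,C_2)V^T,$$
with $U\in SO(m)$, $V\in SO(n)$, and arbitrary blocks $C_1,C_2$, where $C_1$ is $r\times r$. The equation is analytic on this connected parameter space, and it fails when $R$ is the matrix unit at $a$. So it also defines a set of dimension less than $N$.

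For every $\Omega$, exclude the images of these sets under (9). Exclude also the critical values of
$$Z\mapsto Z+\mathcal P_\Omega(Z-\mathcal T(Z))/\eta$$
on the matrices with positive $\mathcal T$-gap. The derivative of this map is block triangular, with diagonal blocks $I$ and $\nabla^2f/\eta$. For every remaining $X$, each fixed pair thus has two positive gaps and an invertible Hessian.

Since $\eta>0$, the iterates are bounded. Their values decrease to a limit $F_\infty$. Take a subsequence along which $(L_t,S_t,L_{t+1})\to(\bar L,\bar S,L')$. Then $\bar S$ is optimal for $\bar L$, the matrix $L'$ is optimal for $\bar S$, and $F_X(L',\bar S)=F_X(\bar L,\bar S)=F_\infty$. So $(\bar L,\bar S)$ is a fixed pair.

The matrix $\bar S$ has $k$ nonzero entries, so feasible matrices near it have the same support. Put $e_t=f(S_t)-F_\infty\ge0$. By (7), (8) and invertibility of the Hessian, there are $0<c_1<c_2$ and a neighborhood $\mathcal U$ of $\bar S$ such that $S_t\in\mathcal U$ implies
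$$c_1\|S_t-\bar S\|^2\le e_t-e_{t+1}\le e_t\le c_2\|S_t-\bar S\|^2.\tag{10}$$

Choose a ball $\mathcal U'\subset\mathcal U$ about $\bar S$ with $\Phi_X(\mathcal U')\subset\mathcal U$. Since $e_t\to0$, (10) shows that, for large $t$, $S_t\in\mathcal U$ implies $S_t\in\mathcal U'$. Hence the sequence eventually stays in $\mathcal U'$. Now (10) gives $e_{t+1}\le(1-c_1/c_2)e_t$ and linear convergence of $S_t$. Lemma 1 transfers this to $L_t$. ∎

Theorem 1 gives no bound on the rate, and it does not exclude a saddle as the limit. The continuation resolves both points.

## Appendix II: Convergence Speed under Randomized Continuation

In step 4 of Algorithm 1, let $\theta$ be the smallest principal angle between the tangent space
$$\{L_1P+QL_1:\ P\in\mathbb R^{n\times n},\ Q\in\mathbb R^{m\times m}\}$$
and the space of matrices supported on $\operatorname{supp}(S_0)$. Put $\theta=\pi/2$ if either space is zero.

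**Theorem 2 (Linear convergence to a strict local minimizer).** Assume (3). Let $X=X_0+G$, where $X_0$ is arbitrary, $G$ has level $\sigma$, and $\mathbb E\|X\|^2\le1$. Step 3 of Algorithm 1 uses at most $M(J+1)=\mathrm{poly}(N/(\beta\sigma\kappa))$ iterations. With probability at least $1-7\beta$ over $G$ and the algorithm, the following holds.

If $\max(\eta,\sin\theta)\ge\kappa$, then step 4 converges to a strict local minimizer $(L^*,S^*)$ of (1). Each block of this pair is the unique optimum given the other, $F_X(L^*,S^*)\le F_{\rm init}+\sigma$, and for all $t\ge0$,
$$\|L_{t+1}-L^*\|+\|S_t-S^*\|\le\Big(1-\frac1{2J}\Big)^t,\qquad J=\Big\lceil\frac{2^{13}\,mn}{\beta^3\sigma^2\kappa^2}\Big\rceil.\tag{11}$$

For $\eta>0$, the choice $\kappa=\eta$ makes the conclusion unconditional. Accuracy $\varepsilon$ then costs at most $\lceil2J\log(1/\varepsilon)\rceil$ further iterations.

The same analysis gives a noisy counterpart of the local theorem of [1], with no continuation.

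**Corollary 1 (Speed near a global minimizer).** Under the hypotheses of Theorem 2, let $\kappa=\eta>0$. With probability at least $1-7\beta$, problem (1) has a global minimizer such that (11) holds for every feasible $S_0$ with $\|S_0-S^*\|\le\delta$.

### A. Auxiliary Results

For a state $(Y,L,S)$, let $\Gamma_0(E)$ be the decrease of $F_{Y+E}$ during $J$ iterations on the data $Y+E$, started at $(L,S)$. Let $\Gamma_1(E)$ be the decrease when the extra $S$-update comes first. The *sensitivity* of the state is
$$\Lambda=\sum_{a\in\{\pm\delta,\pm\Delta\}}\ \sum_e\frac{\Gamma_0(ae)+\Gamma_1(ae)}{a^2},$$
where $e$ ranges over the matrix units.

**Lemma 2.** With probability at least $1-5\beta$, the state $(X,L,S)$ after step 3 satisfies
$$\Lambda\le K,\qquad F_X(L,S)\le\min(1/\beta,\ F_{\rm init}+\sigma).$$

*Proof.* Put $v=\mathbb E\|E_i\|^2\le2\delta^2$, so that $Mv\le\beta^2\sigma^2$.

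Consider a *forward process* in which $Y_0$ has the law of $X$ and is independent of $\tau$, the steps and the coins. Run it for all $M$ rounds. Conditionally on $\tau$, the steps and the coins, the laws of $Y_0$ in the two processes differ by the shift $\sum_{i<\tau}E_i$. In both processes, $F_{\rm init}$ and the state at time $\tau$ are the same function of these variables and $Y_0$. By (4), their joint laws differ in total variation by at most
$$\frac1\sigma\,\mathbb E\Big\|\sum_{i<\tau}E_i\Big\|\le\frac{\sqrt{Mv}}\sigma\le\beta.$$
It remains to bound the failure probability in the forward process by $4\beta$.

Let $F_i$ and $R_i$ be the objective and the residual $Y_i-L-S$ after $i$ rounds. Let $g_i\ge0$ be the decrease achieved in the next round. Then
$$F_{i+1}=F_i+\langle R_i,E_i\rangle+\tfrac12\|E_i\|^2-g_i.\tag{12}$$
The step $E_i$ has mean zero and is independent of $R_i$. Since $\mathbb EF_0\le1/2$ and $F_M\ge0$, we obtain $\mathbb EF_i\le1$ and $\sum_{i<M}\mathbb Eg_i\le1$. Hence
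$$\mathbb Eg_\tau\le\frac1M\le\frac{4\delta^2}{\beta^2\sigma^2}.$$

Each combination of a signed size $a$, a unit $e$ and a coin has probability at least $\delta^2/(8Na^2)$. Therefore
$$\mathbb E[g_\tau\mid\text{state at time }\tau]\ge\frac{\delta^2\Lambda}{8N}.\tag{13}$$
This gives $\mathbb E\Lambda\le\beta K$. By Markov's inequality, each of the events $\Lambda>K$ and $F_\tau>1/\beta$ has probability at most $\beta$.

Finally, $\|R_i\|^2\le2F_i$, so the martingale $\sum_{i<\tau}\langle R_i,E_i\rangle$ has second moment at most $2Mv$. By (12),
$$\mathbb E(F_\tau-F_0)_+\le\sqrt{2Mv}+Mv/2\le2\beta\sigma.$$
So $F_\tau>F_0+\sigma$ has probability at most $2\beta$. ∎

**Lemma 3.** With probability at least $1-\beta$, every feasible pair $(L',S')$ with $\|L'\|\le B$ satisfies $\|X-L'-S'\|>\omega$.

*Proof.* Factor $L'=UV$, where $U\in\mathbb R^{m\times r}$ has spectral norm at most $1$ and $\|V\|\le B$. Volumetric nets of radii $\omega/(2B)$ and $\omega/2$ for the two factors give an $\omega$-net for $L'$ of size at most $(5B/\omega)^{r(m+n)}$.

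If the claim fails, some $N-k$ entries of $X$ are each within $2\omega$ of the corresponding entries of a net point. By (3) and (5), this has probability at most
$$2^N\Big(\frac{5B}\omega\Big)^{r(m+n)}\Big(\frac{4\omega}\sigma\Big)^{N-k}\le\Big(\frac{40B}\sigma\Big)^N\Big(\frac{4\omega}\sigma\Big)^{N/10}=\beta^N.\qquad∎$$

For $W$ in the constraint set of $\Pi\in\{\mathcal T,\mathcal H\}$, put
$$\phi(Z,W)=\tfrac12\|Z-W\|^2-\tfrac12\|Z-\Pi(Z)\|^2\ge0.$$

**Lemma 4.** Suppose that $\|Z\|\le B$ and $\|Z-\Pi(Z)\|\ge\omega$. Suppose that $\phi(Z+ae,W)\le2Ka^2$ for all matrix units $e$ and all $a\in\{\pm\delta,\pm\Delta\}$. Then the $\Pi$-gap of $Z$ is at least $\gamma$, and $\|W-\Pi(Z)\|\le A\delta$.

*Proof.* We have $B\ge z_j\ge z_{j+1}\ge\omega/\sqrt N$. Taking the maximum over feasible $W'$,
$$\phi(Z+E,W)=\max_{W'}\Big[\tfrac12\|Z-W\|^2-\tfrac12\|Z-W'\|^2+\langle E,W'-W\rangle\Big].\tag{14}$$

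Put $P=\Pi(Z)$. Choose $E=\pm\Delta e$ with $\langle E,U_{j+1}-U_j\rangle\ge\Delta/\sqrt N$. Apply (14) to $E$ with $W'=P+z_j(U_{j+1}-U_j)$, and to $-E$ with $W'=P$. Adding the two inequalities gives
$$4K\Delta^2\ge z_j\big(\Delta/\sqrt N-(z_j-z_{j+1})\big).$$
By (5), $4K\Delta^2/z_j\le\Delta/(2\sqrt N)$. So the gap is at least $\gamma$.

The matrix $P$ remains a nearest feasible point to $P+(z_j/z_{j+1})(Z-P)$. Hence $2\langle Z-P,W-P\rangle\le(z_{j+1}/z_j)\|W-P\|^2$, and
$$2\phi(Z,W)=\|W-P\|^2-2\langle Z-P,W-P\rangle\ge\frac\gamma B\|W-P\|^2.$$
By (14), $\phi(\cdot,W)$ is convex, so $\phi(Z,W)\le2K\delta^2$. Thus $\|W-P\|\le\delta\sqrt{4KB/\gamma}\le A\delta$. ∎

### B. Proof of Theorem 2

With probability at least $1-7\beta$, the conclusions of Lemmas 2 and 3 hold and $\|X\|^2\le1/\beta$. The rest of the proof is deterministic. Let $(L,S)$ be the pair after step 3, and assume $\max(\eta,\sin\theta)\ge\kappa$. Put $Z=X-S$ and $C=X-L$.

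*1) Boundedness.* We have $\|Z-L_1\|\le\|Z-L\|\le\sqrt{2/\beta}$. If $\eta\ge\kappa$, then $\|S\|^2\le2/(\beta\kappa)$. If $\sin\theta\ge\kappa$, then, since $L_1$ lies in its own tangent space,
$$\kappa\|L_1\|\le\|\mathcal P_{\operatorname{supp}(S)^c}L_1\|\le\|X\|+\|Z-L_1\|.$$
In both cases $\|Z\|\le4/(\beta\kappa)$. Hence $Z$, $\mathcal T(Z)$, $L$ and $C$ have norm at most $B$. Lemma 3 gives $\|Z-\mathcal T(Z)\|>\omega$ and $\|C-\mathcal H(C)\|>\omega$.

*2) The two gaps.* On the data $X+E$, an $L$-update from $(L,S)$ lowers the objective by $\phi(Z+E,L)$, with $\Pi=\mathcal T$. Completing the square shows that an $S$-update from $(L,S)$ lowers it by $\phi(C+E,(1+\eta)S)/(1+\eta)$, with $\Pi=\mathcal H$. These decreases are at most $\Gamma_0(E)$ and $\Gamma_1(E)$, respectively.

Since $\Lambda\le K$, Lemma 4 applies to both. The $\mathcal T$-gap of $Z$ and the $\mathcal H$-gap of $C$ are therefore at least $\gamma$. If $\Omega$ holds the $k$ largest entries of $C$, then
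$$\|L-\mathcal T(Z)\|\le A\delta,\qquad\|(1+\eta)S-\mathcal P_\Omega C\|\le A\delta.\tag{15}$$
As $A\delta<\gamma$, the support of $S$ is exactly $\Omega$.

Put $\varrho=\gamma/(16A)$. If $\|Y-X\|\le\varrho$ and $\|S'-S\|\le\varrho$, then Lemma 1 and (15) give
$$\|Y-\mathcal T(Y-S')-C\|\le\varrho+2A\varrho+A\delta\le\gamma/4.$$
Throughout this region the iteration is therefore the map $\Phi_Y$ of (6), and both updates are unique. Moreover, (15) gives $\|\Phi_X(S)-S\|\le2A\delta$.

*3) The contraction factor.* Let $D=\mathcal T'(Z)$. The Jacobian $\Phi_X'(S)=\mathcal P_\Omega D\mathcal P_\Omega/(1+\eta)$ is positive semidefinite. Let $q$ be its largest eigenvalue, with a unit eigenvector $V$ supported on $\Omega$. We claim that $q\le1-1/J$.

Suppose not. If $\eta\ge\kappa$, then
$$\|(I-D)V\|\ge(1+\eta)q-1\ge\eta-2/J.$$
If $\sin\theta\ge\kappa$, then $\|(I-D)V\|\ge\kappa$, because $DV$ is tangent at $L_1$. In both cases,
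$$\|(I-D)V\|\ge\kappa/2.\tag{16}$$

Fix a matrix unit $e$. Let $S_j^\pm$, for $0\le j\le J$, be the iterates from $S$ on the data $X\pm\delta e$. Put $\Gamma_e^\pm=\Gamma_0(\pm\delta e)$, so that $\sum_e(\Gamma_e^++\Gamma_e^-)\le K\delta^2$. Induction on $j$, using (8) and the Cauchy–Schwarz inequality, gives
$$\|S_j^\pm-S\|\le\sqrt{2J\Gamma_e^\pm}\le J\delta\le\varrho.\tag{17}$$

Let $y_j=\langle V,S_j^+-S_j^-\rangle$. Expanding $\mathcal T$ at $Z$ and using Lemma 1, we get
$$y_0=0,\qquad y_{j+1}=qy_j+b_e+\xi_j,$$
where
$$b_e=\frac{2\delta\langle(I-D)V,e\rangle}{1+\eta},\qquad|\xi_j|\le\xi:=4AJ^2\delta^2.$$

If $b_e>\xi$, then every $y_j$ is nonnegative, and $y_{j+1}-y_j\ge b_e-\xi-y_j/J$. Summing over $j<J$ gives $b_e\le\xi+2\max_j|y_j|/J$. The case $b_e<-\xi$ is symmetric. So in all cases, by (17),
$$|b_e|\le\xi+4\sqrt{(\Gamma_e^++\Gamma_e^-)/J}.$$
Taking the Euclidean norm over $e$ and using (5),
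$$\|(I-D)V\|\le4\sqrt N\,AJ^2\delta+4\sqrt{K/J}\le\kappa/8+\kappa/4.$$
This contradicts (16) and proves the claim.

*4) Convergence.* Consider the ball of radius $8AJ\delta\le\varrho$ about $S$, among matrices supported on $\Omega$. On this ball, Lemma 1 gives
$$\|\Phi_X'\|\le1-\frac1J+8A^2J\delta\le1-\frac1{2J}.$$
Since $\|\Phi_X(S)-S\|\le2A\delta$, the map $\Phi_X$ is a contraction of the ball into itself. Its fixed point $S^*$ satisfies $\|S^*-S\|\le4AJ\delta$. Put $L^*=\mathcal T(X-S^*)$. Then
$$\|L_{t+1}-L^*\|+\|S_t-S^*\|\le(1+A)\,4AJ\delta\Big(1-\frac1{2J}\Big)^t,$$
which implies (11). The bound on the objective follows from Lemma 2 and monotonicity.

*5) Local minimality.* By part 2, each block of $(L^*,S^*)$ is the unique optimum given the other, and $S^*$ has $k$ nonzero entries. So every nearby feasible pair $(L',S')$ has $\operatorname{supp}(S')=\Omega$. By (7), $\nabla f(S^*)=0$ and $\nabla^2f\succeq I/(2J)$ on the ball. Thus
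$$F_X(L',S')\ge f(S')\ge F_X(L^*,S^*)+\frac{\|S'-S^*\|^2}{4J}.$$
If $F_X(L',S')=F_X(L^*,S^*)$, then $S'=S^*$, and hence $L'=L^*$. The minimizer is therefore strict. ∎

### C. Proof of Corollary 1

For the analysis only, replace the initialization and every round of Algorithm 1 by a measurable choice of a global minimizer. One exists because $\eta>0$. The decrease in a round is now at least both $\Gamma_0$ and $\Gamma_1$, so (13) and Lemma 2 still hold.

The proof of Theorem 2 therefore applies to a global minimizer $(L,S)$ of $F_X$. This $S$ is a fixed point of $\Phi_X$, so $S=S^*$. Every feasible $S_0$ within distance $\delta$ of it is supported on $\Omega$ and lies in the ball of part 4. ∎

## Appendix III: Two Counterexamples

The following examples show that both hypotheses of Theorem 1 are needed.

**Proposition 1.** Let $r=k=1$ and $S_0=0$, and let $m=n$ be sufficiently large.

1. For $\eta=0$, there is a nonempty open set of matrices $X$ on which $\|L_t\|\to\infty$.
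2. For some $\eta>0$ and some $X$, the iterates converge at rate $\Theta(1/t)$ to a pair that is not a local minimizer.

*Proof.* Let $w=(1,\dots,1)^T/\sqrt{n-1}$ and $d=\pm1$, and put
$$X=\begin{bmatrix}a&w^T\\w&d\,ww^T\end{bmatrix}.$$
While $S$ is supported on the corner $(1,1)$, write $Z(z)=X-S$, where $z$ is its corner entry. Put $R(z)=Z(z)-\mathcal T(Z(z))$.

For $z>1$ we have $R(z)=\lambda(z)yy^T$. Here $\lambda(z)\in[-2,2]$ is the lower eigenvalue of $\left[\begin{smallmatrix}z&1\\1&d\end{smallmatrix}\right]$, and $y=(y_1,y_2w)$ is a unit vector with $y_1\ne0$. The corner of $X-\mathcal T(Z(z))$ is $a-z+R_{11}(z)$, which does not depend on $n$. All its other entries have magnitude at most $2/\sqrt{n-1}$.

*1)* Take $a=2$ and $d=-1$. Then $R_{11}(z)<0$, and the corner has magnitude $z-a+|R_{11}(z)|$, which is bounded away from zero for $z\ge a$. So for large $n$ the corner is the largest entry, with a uniform margin.

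We check that both properties persist near $X$. On bounded ranges of $z$ this follows from continuity. For large $z$, write the perturbed matrix as $Z(z)=\left[\begin{smallmatrix}z&b^T\\c&H\end{smallmatrix}\right]$, with leading singular vectors $(u_1,u')$ and $(v_1,v')$. Uniformly for bounded $b,c,H$, first-order perturbation theory gives, as $z\to\infty$,
$$u_1,v_1\to1,\qquad zu'\to c,\qquad zv'\to b,\qquad R(z)\to\operatorname{diag}(0,H).$$
The residual annihilates the leading singular vectors, so $u_1v_1R_{11}=u'^TR'v'$, where $R'$ is its lower right block. Hence $z^2R_{11}(z)\to c^THb$, which is close to $-1$. This proves the persistence.

On a neighborhood of $X$, GoDec is therefore the iteration $z\mapsto z-R_{11}(z)>z$. This continuous map has no fixed point in $[X_{11},\infty)$, so $z_t\to\infty$. Since $z_t=(L_t)_{11}$ for $t\ge1$, the claim follows.

*2)* Take $d=1$ and $g=\lambda^2/2$, so that $g'=R_{11}$. The function $\lambda(z)=1-1/z+O(z^{-2})$ is analytic in $1/z$. For large $z_*$, we thus have $g'>0$, $-1<g''<0$ and $g'''>0$ on $[z_*,\infty)$.

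Set $\eta=-g''(z_*)$ and $a=z_*+g'(z_*)/\eta$. Then $f(z)=g(z)+\eta(z-a)^2/2$ satisfies $f'(z_*)=f''(z_*)=0$, and $f'''>0$ on $[z_*,a]$. On this interval $a-z+g'(z)$ is bounded away from zero, so the support stays at the corner for large $n$.

By (7), GoDec is the increasing map $z\mapsto z-f'(z)/(1+\eta)$, started at $a$. Its iterates decrease to $z_*$. Since $f'(z)=\Theta((z-z_*)^2)$, we get $z_t-z_*=\Theta(1/t)$. The limit is an inflection point of $f$, so it is not a local minimizer. ∎
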